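# Limits to normal forms of necessary conditions for dynamic optimization problems with nonsmooth pathwise constraints

Claude

*Autonomous unpublished manuscript*

**Keywords:** Optimal control; Calculus of variations; State constraints; Normality; Constraint qualifications; Nonsmooth analysis

## Abstract

We examine how far the constraint qualifications that guarantee normal necessary conditions under a nonsmooth state constraint can be weakened. In the calculus of variations, when the feasible set is locally connected by short arcs, we find a necessary and sufficient condition for all Lipschitz local minimizers to be normal. The Lagrangians considered are measurable in time, locally Lipschitz in the other variables, coercive, and convex in the velocity. For finitely many analytic constraints with no isolated feasible point, we also find the exact condition for autonomous Lagrangians. In optimal control, we show that the classical inward pointing condition does not guarantee normality under any concave modulus of continuity in time that is weaker than Lipschitz.

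## 1. Introduction

This paper concerns Necessary Conditions of Optimality (NCO) for problems with a pathwise constraint $h(x(t))\le0$, where $h$ is only locally Lipschitz. The NCO are in normal form when the multiplier $\lambda$ of the cost equals 1. A Constraint Qualification (CQ) is a hypothesis ensuring that such multipliers exist. We ask which parts of the known CQ are indispensable.

In Mathematical Programming this question has a classical answer. Gould and Tolle [1] identified the condition on the constraints under which Kuhn–Tucker multipliers exist for every objective. The difficulty there lies in the description of the feasible set $A$: if $A$ is described by its distance function, normal multipliers always exist [2, Proposition 2.4.3]. In dynamic problems, as we shall see, the shape of $A$ is itself an obstruction.

For Calculus of Variations Problems (CVP), Ferreira and Vinter [3] proved normality for smooth $h$ with nonvanishing gradient. Fontes and Lopes [4] allowed nonsmooth $h$ whose subgradients make acute angles with each other. Khalil and Lopes [5] required only that the Clarke tangent cone to $A$ have nonempty interior, and admitted time-dependent Lagrangians. These results give sufficient conditions, and we know of no converse.

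For Optimal Control Problems (OCP) with smooth $h$, an inward pointing velocity is enough [6]. The CQ in [4,7] cover nonsmooth constraints and measurable time dependence, but they involve the unknown optimal control, a drawback pointed out in [4]. Distance estimates remove this drawback when the dynamics are absolutely continuous, or of bounded variation, in time [8,9].

Our main result, Theorem 5.1, identifies the weakest CQ for CVP with time-dependent Lagrangians, provided that $A$ is locally connected by short arcs. In particular, the condition of [5] is necessary on every such set. Theorem 5.3 gives the exact condition for the autonomous Lagrangians of [4], when $h$ is a maximum of finitely many analytic functions and $A$ has no isolated point. Theorem 4.1 shows that the optimal control cannot be dropped from the CQ of [4], even for dynamics that are Hölder continuous in time with every exponent below 1.

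Sections 2 and 3 fix notation and recall the results to be tested. Sections 4 and 5 state our results for OCP and CVP, and Section 6 relates them to earlier work. The proofs occupy Sections 7–9.

## 2. Preliminaries

We write $\mathbb B$ for the closed unit ball, $\operatorname{co}$ for the convex hull, $d_A$ for the distance to $A$, $r^+=\max\{r,0\}$, and $\partial$ for the Clarke subdifferential.

A vector $\nu$ is a *proximal normal* to a closed set $A$ at $x\in A$ if, for some $M$,
$$\nu\cdot(y-x)\le M|y-x|^2\qquad\text{for all }y\in A.$$
These vectors form a convex cone $N^P_A(x)$. Let $\mathcal N(x)$ be the set of limits of unit proximal normals at points tending to $x$. We call $A$ *wedged* at $x$ if $0\notin\operatorname{co}\mathcal N(x)$. Equivalently, the Clarke tangent cone at $x$ has nonempty interior.

The *hybrid subdifferential* of a locally Lipschitz function $h$ is
$$\partial^>h(x)=\operatorname{co}\{\lim\nabla h(x_i):\ x_i\to x,\ h(x_i)>0\}.$$
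It has compact convex values and closed graph. We denote by $K_h$ a Lipschitz constant of $h$ on the bounded region under discussion. If $d_A$ is differentiable at $x\notin A$, its gradient is a unit proximal normal at the point of $A$ nearest to $x$. See [2,10] for these notions.

We use three facts about a subanalytic set $E$ [11,12].

- Each point of $\overline E$ is the initial point of an analytic arc lying otherwise in $E$ (curve selection).
- The points of $E$ near which $E$ is an analytic submanifold form a dense subanalytic subset of $E$.
- If $E$ is closed, it is the image of an analytic manifold under a proper analytic map (uniformization).

## 3. Context

Consider the problem
$$(\mathrm{OCP})\quad\begin{cases}\text{Minimize}&g(x(1))\\ \text{subject to}&\dot x(t)=f(t,x(t),u(t)),\quad u(t)\in\Omega\quad\text{a.e. }t\in[0,1],\\ &x(0)=x_0,\qquad h(x(t))\le0\quad\text{for all }t\in[0,1].\end{cases}$$
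Here $\Omega$ is compact and $g,h$ are locally Lipschitz. The function $f$ is Borel and, on bounded sets, it is bounded and Lipschitz in $x$ uniformly in $(t,u)$. Local minimizers are taken with respect to the uniform norm on trajectories.

The maximum principle [10, Theorem 9.3.1] associates with a local minimizer $(\bar x,\bar u)$ a scalar $\lambda\in\{0,1\}$, an arc $p\in W^{1,1}$, a finite measure $\mu\ge0$ and a Borel function $\gamma$ such that
$$\gamma(t)\in\partial^>h(\bar x(t))\quad\mu\text{-a.e.},\qquad \operatorname{supp}\mu\subset\{t:h(\bar x(t))=0\}.\tag{1}$$
Setting
$$q(t)=p(t)+\int_{[0,t)}\gamma\,d\mu\quad(t<1),\qquad q(1)=p(1)+\int_{[0,1]}\gamma\,d\mu,\tag{2}$$
we have $-\dot p\in\partial_x(q\cdot f)(t,\bar x,\bar u)$ a.e. and $-q(1)\in\lambda\partial g(\bar x(1))$. Moreover, $\bar u(t)$ maximizes $q(t)\cdot f(t,\bar x(t),\cdot)$ over $\Omega$ for a.e. $t$.

**Theorem 3.1** ([4, Corollary 4.3]). *Suppose that there are $\epsilon,\delta>0$ and a control $\hat u$ with the following properties.*

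$\mathrm{CQ}_n$ *Whenever $h(\bar x(\tau))=0$, for a.e. $t$ and all $s$ in $(\tau-\epsilon,\tau]\cap[0,1]$,*
$$\zeta\cdot[f(t,\bar x(t),\hat u(t))-f(t,\bar x(t),\bar u(t))]<-\delta\qquad\text{for all }\zeta\in\partial^>h(\bar x(s)).\tag{3}$$

$\mathrm{CQ}_0$ *If $h(x_0)=0$, then $\zeta\cdot[f(t,x_0,\hat u(t))-f(t,x_0,\bar u(t))]<-\delta$ for a.e. $t<\epsilon$ and all $\zeta\in\partial^>h(x)$, $x\in x_0+\epsilon\mathbb B$.*

*Then the multipliers can be chosen with $\lambda=1$.*

We also consider, with $A=\{x\in\mathbb R^n:h(x)\le0\}$, the problem
$$(\mathrm{CVP})\quad\begin{cases}\text{Minimize}&\mathcal J[x]=\int_0^1L(t,x(t),\dot x(t))\,dt\\ \text{subject to}&x(0)=x_0,\qquad x(t)\in A\quad\text{for all }t\in[0,1].\end{cases}$$
Let $\mathcal L$ be the class of Borel functions $L$ satisfying:

**L1** On bounded sets, $L$ is bounded and is Lipschitz in $(x,v)$ uniformly in $t$.

**L2** $L$ is convex in $v$, and $L\ge c|v|^2-C$ for some constants $c,C>0$.

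An admissible arc $\bar x$ is *normal* if there are $p,\mu,\gamma,q$ as in (1)–(2) such that
$$\dot p(t)\in\partial_xL(t,\bar x,\dot{\bar x}),\quad q(t)\in\partial_vL(t,\bar x,\dot{\bar x})\quad\text{a.e.},\qquad q(1)=0.\tag{4}$$
This is the conclusion of [4, Theorem 5.1]. Since normality asks only for one such set of multipliers, a counterexample must exclude all of them.

## 4. Limits to normality in optimal control problems

Two simplifications of $\mathrm{CQ}_n$ suggest themselves. The first is to delete $f(t,\bar x,\bar u)$ from (3), which gives the classical inward pointing condition. The second is to require (3) only for $s=t$, almost everywhere. One example rules out both.

**Theorem 4.1.** *Let $\omega$ be a concave modulus of continuity with $\omega(r)/r\to\infty$ as $r\downarrow0$. There is a problem (OCP) in $\mathbb R^3$, with $g$ linear, $h$ Lipschitz, $\Omega$ a rectangle and $f=f(t,u)$ affine in $u$, which has a global minimizer $(\bar x,\bar u)$ such that:*

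1. *$|f(t,u)-f(t',u)|\le2\omega(|t-t'|)$ for all $t,t'$ and $u\in\Omega$;*
2. *$h(x_0)<0$, and some $\hat u\in\Omega$ satisfies $\zeta\cdot f(t,\hat u)=-1$ for all $t$, $x$ and $\zeta\in\partial^>h(x)$;*
3. *the constraint is active exactly on $[1/4,1]$, and for a.e. $t$,*
$$\zeta\cdot[f(t,\hat u)-f(t,\bar u(t))]=-1\qquad\text{for all }\zeta\in\partial^>h(\bar x(t));$$
4. *there are no multipliers with $\lambda=1$.*

**Remark 4.2.** It is suggested in [4], just before Corollary 4.3, that one may take $\epsilon=0$ when the trajectory enters and leaves the boundary finitely often. By assertion 3, this is not valid if the resulting condition is imposed only almost everywhere.

## 5. The weakest constraint qualification in calculus of variations

Fix $x_*\in A$. The qualification we propose is the following.

$\mathrm{CQ}^*$ There are a vector $e$ and a neighborhood $U$ of $x_*$ such that, for every $y\in A\cap U$, each nonzero $\nu\in N_A^P(y)$ has a positive multiple $\zeta$ with
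$$\zeta\in\partial^>h(y),\qquad\zeta\cdot e\le-1.$$

To prove its necessity we need arcs from $x_*$ to nearby points.

**C1** For each $\varepsilon>0$, every point of $A$ close enough to $x_*$ is joined to $x_*$ by an arc in $A$ of length at most $\varepsilon$.

**C2** The same holds with a $C^2$ arc $c:[0,1]\to A$ satisfying $|\dot c|+|\ddot c|\le\varepsilon$.

Convex sets satisfy C2. So do closed subanalytic sets: in a uniformization, any preimage of a point near $x_*$ is near the compact fiber over $x_*$, and can be joined to it by a short segment in one of finitely many charts.

**Theorem 5.1.** *Let $h$ be locally Lipschitz.*

(a) *Let $L\in\mathcal L$ and let $\bar x$ be a Lipschitz local minimizer. If $\mathrm{CQ}^*$ holds at every point of $\bar x([0,1])$, then $\bar x$ is normal.*

(b) *Suppose that $\mathrm{CQ}^*$ fails and C1 holds at $x_*$. Then there is $L\in\mathcal L$, convex and smooth in $(x,v)$, for which (CVP) with $x_0=x_*$ has a unique global minimizer that is Lipschitz and not normal.*

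(c) *If C2 also holds, the Lagrangian in (b) can be taken of class $C^1$ in $(t,x,v)$. Moreover, some autonomous Lagrangian satisfying L1–L2 then has a Lipschitz global minimizer that is not normal on $\mathbb R\times A$, with the constraint function $(x^0,x)\mapsto h(x)$.*

Thus, if C1 holds throughout $A$, all Lipschitz local minimizers are normal, for all $L\in\mathcal L$ and $x_0\in A$, if and only if $\mathrm{CQ}^*$ holds throughout $A$. In the usual cases the condition has a familiar form.

**Proposition 5.2.** *At any $x_*\in A$,*
$$0\notin\partial^>h(x_*)\ \Longrightarrow\ \mathrm{CQ}^*\ \Longrightarrow\ A\text{ is wedged at }x_*.$$
*The first implication is an equivalence if $h$ is a maximum of finitely many $C^1$ functions. The second is an equivalence if $h=d_A$.*

For analytic constraints, neither time dependence nor an extra coordinate is needed.

**Theorem 5.3.** *Let $h=\max\{h_1,\dots,h_m\}$ with each $h_i$ real analytic on $\mathbb R^n$, and suppose that $A$ has no isolated point. The following are equivalent:*

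1. *for every autonomous $L\in\mathcal L$ and every $x_0\in A$, all Lipschitz local minimizers are normal;*
2. *$0\notin\partial^>h(x)$ for all $x\in A$.*

**Remark 5.4.** If $A$ is not wedged at $x_*$, the function $L_v-\int_0^tL_x$ has unbounded variation along the minimizer constructed in Theorem 5.1(b). Normality then cannot be recovered by changing the function that describes $A$, or by enlarging $\partial^>h$.

## 6. Comparison with known constraint qualifications

The acute angle condition of [4] implies $0\notin\partial^>h$ along the arc, and hence $\mathrm{CQ}^*$. The result of [5] corresponds to $h=d_A$. We obtain Theorem 5.1(a) from the argument of [5] by rescaling the measure, so the main new content is in (b) and (c).

The condition $\mathrm{CQ}^*$ can hold when $0\in\partial^>h$. For example, let $h(x)=x$ for $x\le0$ and $h(x)=x(1+\sin\log x)+x^2$ for $x>0$. Then $A=(-\infty,0]$ and $\partial^>h(0)=[1-\sqrt2,1+\sqrt2]$.

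The requirement that normals be bounded multiples of subgradients resembles the strong basic CQ of Zheng and Ng [13]. By itself it does not suffice for CVP. Consider the two crossed bricks
$$A=\big([-2,2]\times[-1,1]\times[-1,0]\big)\cup\big([-1,1]\times[-2,2]\times[0,1]\big).$$
This polyhedral set is the closure of a connected open set. However, $\mathcal N(1,1,0)$ contains both $\pm(0,0,1)$, so normality fails for some $C^1$ Lagrangian, whichever $h$ describes $A$.

Hypothesis C1 cannot be omitted. Take $h=d_A$ with $A=(-\infty,0]\cup\bigcup_{k\ge1}[4^{-k},2\cdot4^{-k}]$. Then $\mathrm{CQ}^*$ fails at $0$. Yet each arc stays in one component $A'$, on which $\partial^>d_{A'}\subset\partial^>d_A$, so every Lipschitz local minimizer is normal by Theorem 5.1(a). We do not determine the exact condition without C1, nor the exact condition for autonomous Lagrangians with general $h$.

For OCP, inward pointing yields linear $L^\infty$ distance estimates, and through them normal multipliers, when the time dependence is Lipschitz or of bounded variation [8,9]. An example in [8] shows that continuity in time does not suffice for these estimates. Theorem 4.1 shows that normality itself fails, for every concave modulus weaker than Lipschitz and with an interior initial state.

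## 7. Proof of Theorem 4.1

The optimal trajectory will follow the bottom of a zigzag groove. A competitor can climb, but only by falling behind, and the resulting delay costs more than the extra room gains.

**Step 1. The data.** For $j\ge1$, consider the *block* $I_j=[1-2^{-j},1-2^{-j-1}]$, of length $T_j$. Divide it into an even number of *steps* of equal length $\ell_j$, chosen so small that
$$\ell_{j+1}\le\ell_j/2,\qquad \ell_j/T_j\le\omega(\ell_j).$$
Let $\psi$ be the continuous function that vanishes outside the blocks and has slopes $+1,-1,+1,\dots$ on successive steps. Set $a=-\psi/T_j$ on $I_j$ and $a=0$ elsewhere. Then
$$-1\le a\le0,\qquad \dot a\dot\psi=-|\dot a|,\qquad\int_{I_j}|\dot a|=1,\qquad\int_{I_j}|a|\le\ell_j.\tag{5}$$
Within $I_j$, concavity gives
$$|a(t)-a(t')|\le\min\{|t-t'|,\ell_j\}/T_j\le\omega(|t-t'|).$$
The bound by $\omega$ extends to all $t,t'$, because $a$ has one sign and vanishes at the ends of each block.

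Put $\chi(r)=\int_0^ra\dot\psi$, $x_0=0$, $\Omega=[-2,2]\times[0,1]$, and
$$f(t,u)=\big(1-u_2,\ u_1,\ u_2+a(t)u_1\big),\qquad g(x)=-13x_1-x_3,$$
$$h(x)=8|x_2-\psi(x_1)|+\chi(x_1)-(\tfrac14-x_1)^+-x_3.$$
The control $\bar u=(\dot\psi,0)$ gives the admissible trajectory $\bar x(t)=(t,\psi(t),\chi(t))$, whose contact set is $[1/4,1]$.

Assertion 1 is now clear. Assertion 2 holds with $\hat u=(0,1)$, since $f(t,\hat u)=(0,0,1)$ and every subgradient of $h$ has third component $-1$. For a.e. $t>1/4$, each element of $\partial^>h(\bar x(t))$ has the form $((a-\theta)\dot\psi,\theta,-1)$ with $|\theta|\le8$. It is orthogonal to $\dot{\bar x}(t)$, which gives assertion 3.

**Step 2. Optimality.** For an admissible process, define
$$s(t)=t-x_1(t),\qquad S=s(1),\qquad y(t)=x_2(t)-\psi(t),\qquad G(t)=\int_0^ta\dot y.$$
The delay $s$ is nonnegative and nondecreasing, and $x_3=s+\chi+G$. Hence
$$g(x(1))-g(\bar x(1))=12S-G(1).\tag{6}$$

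Let $t^*$ be the right end of the last block with $\ell_j\ge S$. Set $t^*=1/2$ if there is no such block, and $t^*=1$ if $S=0$. On $[1/2,t^*)$ we have $x_1>1/4$, because $\ell_1\le1/8$. On this interval put
$$d=x_2-\psi(x_1),\qquad R(t)=-\int_{1/2}^t\dot a\,y.$$
Then $G=ay+R$ and $|y|\le|d|+s$. The state constraint gives $8|d|\le2s+G$, so
$$7|d|\le3s+R.\tag{7}$$

Let $E$ be the set of times $t$ whose distance from the left end of their step is less than $s(t)$. Outside $E$ we have $\psi(t)-\psi(t-s)=s\dot\psi(t)$. Since $y=d-[\psi(t)-\psi(t-s)]$, (5) yields
$$\dot R\le|\dot a|(|d|-s)+\dot P,\qquad\text{where }P(t)=2\int_{E\cap[1/2,t]}|\dot a|\,s.\tag{8}$$
The set $E\cap[1/2,t]$ meets each step in measure at most $s(t)$. Thus $I_j$ contributes at most $2s(t)^2/\ell_j$ to $P(t)$. Only blocks with $\ell_j\ge S\ge s(t)$ occur, and summing over them gives $P\le4s$.

By (7), $|d|-s\le(R-4s)/7\le(R-P)/7$. Therefore (8) gives
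$$\frac{d}{dt}(R-P)\le\frac{|\dot a|}{7}(R-P).$$
Gronwall's inequality on compact subintervals shows that $R\le P\le4s$. It follows that $|d|\le s$, $|y|\le2s$ and $G\le6s$ on $[1/2,t^*)$. By continuity, $G(t^*)\le6S$.

After $t^*$ we use $|\dot y|\le3$ and (5):
$$G(1)-G(t^*)\le3\sum_{\ell_j<S}\ell_j\le6S.$$
So (6) is nonnegative, and $(\bar x,\bar u)$ is a global minimizer.

**Step 3. Absence of normal multipliers.** Suppose that $\lambda=1$. The arc $p$ is constant, $q_3(1)=1$ and $\gamma_3=-1$, so $q_3\ge1$. Since $\bar u_1(t)$ is interior to $[-2,2]$, the maximization condition gives
$$a(t)=-q_2(t)/q_3(t)\quad\text{a.e.}$$
The right side has bounded variation. The function $a$ is continuous and has variation 1 on each block. This is a contradiction. $\square$

## 8. Proofs of Proposition 5.2 and Theorem 5.1

Under $\mathrm{CQ}^*$, each unit proximal normal $\nu$ at a point $y$ near $x_*$ satisfies
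$$\nu\cdot e\le-1/K_h,\qquad s\nu\in\partial^>h(y)\ \text{ for some }s\in[1/|e|,K_h].\tag{9}$$
In particular, $\nabla d_A\cdot e\le-1/K_h$ wherever this gradient exists outside $A$ near $x_*$.

**Proof of Proposition 5.2.** All three conditions hold at interior points, so let $x_*\in\partial A$.

Suppose that $0\notin\partial^>h(x_*)$. By separation and closedness of the graph, there is $e$ with $\zeta\cdot e\le-1$ for all $\zeta\in\partial^>h(y)$ and all $y$ near $x_*$. Fix such a $y\in\partial A$, and let $w$ have negative inner product with every element of $\partial^>h(y)$. Then $h^+$ is nonincreasing in the direction $w$ near $y$. Hence $y+rw\in A$ for small $r>0$, and $\nu\cdot w\le0$ for all $\nu\in N_A^P(y)$. These vectors $w$ are dense in the polar of the closed convex cone $[0,\infty)\partial^>h(y)$. So this cone contains $N^P_A(y)$, and $\mathrm{CQ}^*$ holds.

The second implication follows from (9). It reverses for $h=d_A$, because each unit proximal normal at $y$ belongs to $\partial^>d_A(y)$.

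Finally, assume $\mathrm{CQ}^*$ with $h=\max h_i$ and $h_i\in C^1$. Let $x\notin A$ tend to $x_*$, let $y$ be a nearest point of $A$, and put $d=|x-y|$. By (9), some convex combination of the gradients active at $y$ equals $s(x-y)/d$ with $s\ge1/|e|$. Thus $h(x)\ge d/|e|-o(d)$. The bound on $\nabla d_A\cdot e$ gives $x+K_hde\in A$. For each $i$ with $h_i(x)=h(x)$ we obtain
$$0\ge h(x)+K_hd\,\nabla h_i(x)\cdot e-o(d).$$
Hence $\zeta\cdot e\le-1/(K_h|e|)$ for all $\zeta\in\partial^>h(x_*)$. $\square$

We prove Theorem 5.1 in four steps.

**Step 1. Sufficiency.** By (9) and compactness, there are $r,\delta>0$ and a step function $e(t)$ such that
$$\zeta\cdot e(t)<-\delta\qquad\text{for }\zeta\in\partial^>d_A(x),\ |x-\bar x(t)|\le r.$$
As in [4,5], write (CVP) as an OCP with dynamics $(u,L(t,x,u))$ and constraint $d_A(x)\le0$. Let $\Omega$ be a ball containing the values of $\dot{\bar x}$ and $\hat u=\dot{\bar x}+e$ in its interior. Theorem 3.1 applies. By convexity in $v$, it yields (4) with $\gamma(t)\in\partial^>d_A(\bar x(t))$ $\mu$-a.e. In particular, $\mu$ is supported where $\bar x(t)\in\partial A$.

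For $x\in\partial A$ we have $\partial^>d_A(x)\subset\operatorname{co}\mathcal N(x)$. Passing to limits in (9) and taking convex combinations gives $\gamma(t)\in\rho\,\partial^>h(\bar x(t))$ for some $\rho\in[1/K_h,C]$, with $C$ independent of $t$. The least such $\rho$ is a Borel function of $t$, by closedness of the graph. The pair $(\gamma/\rho,\rho\mu)$ satisfies (1) and leaves $q$ unchanged. This proves (a).

**Step 2. An excursion that needs a large multiplier.**

**Lemma 8.1.** *Suppose that $\mathrm{CQ}^*$ fails and C1 holds at $x_*$. Let $J$ be a compact interval and $\varepsilon,N>0$. There are a Lipschitz arc $z:J\to A$, equal to $x_*$ near the ends of $J$, and functions $a,b\in C_c^\infty(\operatorname{int}J;\mathbb R^n)$, with $|\dot z|,|a|,|b|\le\varepsilon$, such that $\nu=\dot a-b$ has the following properties.*

(i) *For some $M>0$, $\nu(t)\cdot(y-z(t))\le M|y-z(t)|^2$ for all $t\in J$ and $y\in A$.*

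(ii) *If $\gamma\in\partial^>h(z)$ $\mu$-a.e. and $\gamma\,d\mu=\nu\,dt$ on $\operatorname{int}J$, then $\mu(J)\ge N$.*

*Under C2, we can also take $z\in C^2$ with $|\ddot z|\le\varepsilon$.*

*Proof.* Suppose first that $A$ is not wedged at $x_*$. Write $0=\sum_{i=1}^m\alpha_i\nu_i$ as a convex combination of elements of $\mathcal N(x_*)$. Fix an integer $R\ge2NK_h/\varepsilon$ and $Rm$ disjoint compact intervals $D_l\subset\operatorname{int}J$. Label them from left to right by $i(l)=1,\dots,m,1,\dots,m,\dots$ Choose nonnegative smooth functions $\theta_l$ and $\theta$ of integral 1, supported in $D_l$ and $\operatorname{int}J$ respectively.

Next take unit proximal normals $\nu_i'$ at points $y_i$, with $(y_i,\nu_i')$ close to $(x_*,\nu_i)$. Let $z$ rest at $y_{i(l)}$ during $D_l$ and travel through $x_*$ between these intervals. The intervals are already fixed, so C1 or C2 gives the required bounds on $z$ when the $y_i$ are close enough to $x_*$. Define
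$$\nu=\frac\varepsilon2\sum_l\alpha_{i(l)}\nu'_{i(l)}\theta_l,\qquad w=\int_J\nu,\qquad b=-\theta w,\qquad a(t)=\int_{\min J}^t(\nu+b).$$
The vector $w=\frac{R\varepsilon}2\sum_i\alpha_i\nu_i'$ can be made arbitrarily small. Separating complete cycles from the last incomplete one gives $|a|\le\varepsilon/2+2|w|$. So we can arrange $|a|,|b|\le\varepsilon$. Property (i) holds because only finitely many proximal normals occur. Property (ii) follows from
$$K_h\,\mu(J)\ge\int_J|\nu|=R\varepsilon/2\ge NK_h.\tag{10}$$

Suppose now that $A$ is wedged at $x_*$. Then some $e$ satisfies $\nu'\cdot e\le-1$ for all unit proximal normals $\nu'$ at nearby points. Since $\mathrm{CQ}^*$ fails for the vector $e/\eta$, for each $\eta>0$ there are points $y$ arbitrarily near $x_*$ and unit vectors $\nu'\in N_A^P(y)$ such that
$$s\nu'\notin\partial^>h(y)\qquad\text{for all }s\ge\eta.$$
Fix a nonzero smooth function $\theta$, with $0\le\theta\le\varepsilon$, supported in a compact interval $D\subset\operatorname{int}J$. Take $\eta=N^{-1}\int\theta$. Let $z$ travel to such a point $y$, rest there during $D$, and return. Put $a=0$ and $b=-\theta\nu'$, so that (i) holds. In the situation of (ii), convexity gives
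$$\Big(\int\theta\Big)\nu'=\int_D\gamma\,d\mu\in\mu(D)\,\partial^>h(y).$$
Therefore $\mu(D)>N$. $\square$

**Step 3. Making the excursions optimal.** Put $\varphi(r)=\sqrt{1+r^2}-1$, so that $\varphi(r)\ge\frac13\min\{r^2,r\}$ for $r\ge0$. Fix $\chi\in C_c^\infty(\mathbb R^n;[0,1])$ equal to 1 on $\mathbb B$, and define
$$\Gamma(a,\xi)=2\varphi(|\xi|)+\chi(\xi)\,a\cdot\xi.$$
The Hessian of the first term is positive definite. Hence there is $\varepsilon_0\in(0,1/3]$ such that, for $|a|\le\varepsilon_0$, the function $\Gamma(a,\cdot)$ is convex and
$$\Gamma(a,\xi)\ge a\cdot\xi+\varphi(|\xi|),\qquad\Gamma(a,0)=0,\qquad\Gamma_\xi(a,0)=a.\tag{11}$$
For these $a$, the function $\Gamma$ is uniformly bounded below and its first derivatives are uniformly bounded.

For $k\ge1$, let $I_k=[1-2^{1-k},1-2^{-k}]$ and let $J_k$ be its middle third. Choose $\beta_k\ge0$ in $C_c^\infty(\operatorname{int}I_k)$, with $\|\beta_k\|_{C^1}\le2^{-k}$, equal to a constant $\kappa_k>0$ on $J_k$. Apply Lemma 8.1 on $J_k$, with $\varepsilon=2^{-k}\varepsilon_0$ and $N=1/\kappa_k$, to obtain $z_k,a_k,b_k,\nu_k,M_k$. Then choose $\sigma_k\in(0,1]$ with
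$$6M_k\sigma_k\le1,\qquad\sigma_k\big(\|\dot a_k\|_\infty+\|\dot b_k\|_\infty\big)\le1.\tag{12}$$
Let $\bar x=z_k$ on $J_k$ and $\bar x=x_*$ elsewhere, and set
$$L(t,x,v)=|v-\dot{\bar x}(t)|^2+\sum_k\beta_k(t)\sigma_k\left[\Gamma\Big(a_k(t),\frac{v-\dot{\bar x}(t)}{\sigma_k}\Big)+\Gamma\Big(b_k(t),\frac{x-\bar x(t)}{\sigma_k}\Big)\right].$$
At each time at most one summand is nonzero. Thus $L\in\mathcal L$, $L$ is smooth and convex in $(x,v)$, and $\mathcal J[\bar x]=0$.

We claim that each summand has nonnegative integral along any admissible arc $x=\bar x+y$. We drop the index $k$. Outside $J$ the summand is nonnegative, since $a=b=0$ there. Let $T=|J|\le1$ and
$$Y=\frac1{2T}\int_J(|y|+|\dot y|),$$
so that $\sup_J|y|\le2Y$. By (11) and Jensen's inequality, the integral over $J$ is at least $\kappa$ times
$$\int_J(a\cdot\dot y+b\cdot y)+2T\sigma\varphi(Y/\sigma).\tag{13}$$

If $Y\ge\sigma$, the first term is at least $-2T\varepsilon_0Y$ and the second is at least $2TY/3$. If $Y\le\sigma$, integration by parts and Lemma 8.1(i) give
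$$\int_J(a\cdot\dot y+b\cdot y)=-\int_J\nu\cdot y\ge-4MTY^2,$$
while the second term is at least $2TY^2/(3\sigma)\ge4MTY^2$, by (12). In both cases (13) is nonnegative.

It follows that $\mathcal J[x]\ge\int_0^1|\dot y|^2$. So the Lipschitz arc $\bar x$ is the unique global minimizer.

If $\bar x$ were normal, (4) and (11) would give $q=\kappa_ka_k$ and $\dot p=\kappa_kb_k$ a.e. on $J_k$. By (2), $\gamma\,d\mu=\kappa_k\nu_k\,dt$ on $\operatorname{int}J_k$. Lemma 8.1(ii), applied to $\mu/\kappa_k$, then gives $\mu(J_k)\ge1$ for all $k$, although $\mu$ is finite. This proves (b). Remark 5.4 follows from the lower bound for $\int|\nu_k|$ in (10).

**Step 4. Regularity in time and autonomy.** Under C2, the arc $\bar x$, extended by $x_*$, is $C^2$ on $\mathbb R$. By (12), the $k$th summand of $L$ and its first derivatives are $O(2^{-k})$ on bounded sets. Hence $L$ is $C^1$ on $\mathbb R\times\mathbb R^n\times\mathbb R^n$. The same formula gives $|L_t|\le C(1+|x|+|v|)$.

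On $\mathbb R\times A$, with initial state $(0,x_*)$, consider
$$\tilde L(x^0,x,v^0,v)=L(x^0,x,v)+K|v^0-1|+|v^0-1|^2.$$
By coercivity, arcs of nonpositive cost have $\int|\dot x|^2$ bounded independently of $K\ge0$. The bound on $L_t$ shows that their cost is at least
$$\mathcal J[x]+(K-C')\int_0^1|\dot x^0-1|,$$
with $C'$ independent of $K$. For $K>C'$, the arc $(t,\bar x(t))$ is therefore a global minimizer. The last $n$ components of normal multipliers for it would be normal multipliers for $\bar x$. This proves (c). $\square$

## 9. Proof of Theorem 5.3

Assertion 2 implies assertion 1 by Proposition 5.2 and Theorem 5.1(a). Assume now that assertion 1 holds.

**Step 1. No cone $N_A^P(x)$ contains a line.** Suppose otherwise. We may take $x=0$ and the line to be the $x_n$-axis. Writing $x=(x',x_n)$, there is $C>0$ such that
$$|x_n|\le C|x'|^2\qquad\text{for }x\in A\text{ near }0.\tag{14}$$
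Here $n\ge2$, since $0$ is not isolated. Let $\phi$ be a compactly supported $C^{1,1}$ function equal to $2C|x'|^2\sin\log|x'|$ near $0$. Consider the autonomous Lagrangian
$$L(x,v)=|\xi|+\xi^2+|v'|^2-b\cdot v,\qquad\xi=v_n-\nabla\phi(x')\cdot v',$$
which belongs to $\mathcal L$.

By curve selection, some Lipschitz arc in $A$ joins $0$ to another point. We can therefore choose $b\in\mathbb R^n$ so that the infimum of (CVP) with $x_0=0$ is negative. A global minimizer $\bar x$ exists by Tonelli's theorem, and it is nonconstant. The terms of degree one in $v$ are unaffected by reparametrization, so minimality forces $\xi^2+|\dot{\bar x}'|^2$ to be constant. Thus $\bar x$ is Lipschitz.

Choose $t_0$ with $\bar x(t_0)=0$ and $\bar x\ne0$ immediately after $t_0$. By (14), the function $\bar x_n-\phi(\bar x')$ takes both signs in every right neighborhood of $t_0$. It vanishes at $t_0$, so its derivative $\xi$ takes both signs there on sets of positive measure. At almost every time with $\xi\ne0$, (4) requires
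$$q_n+b_n=\operatorname{sgn}\xi+2\xi.$$
Hence $q$ has no right limit at $t_0$, contrary to (2).

**Step 2. The regular boundary.** Let $\Sigma$ be the dense subanalytic subset of $\partial A$ where $\partial A$ is locally an analytic submanifold. Near a point of $\Sigma$, the set $A$ cannot coincide with $\partial A$, by Step 1. So $\partial A$ separates interior points from exterior points. It is thus a hypersurface there, and $A$ occupies exactly one of its sides. In particular, $A$ is the closure of its interior.

**Step 3. Constraints with vanishing gradient.** Fix a point of $\partial A$, say $0$. We work near it and discard the constraints inactive at $0$. Put
$$D=\{i:\nabla h_i(0)=0\},\qquad\hat h=\max_{i\notin D}h_i,$$
with $\hat h\equiv-1$ if no index lies outside $D$. Each $\nabla h_i(0)$ is a proximal normal, so Step 1 gives
$$0\notin\operatorname{co}\{\nabla h_i(0):i\notin D\}.\tag{15}$$
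Consequently, near $0$ the set $\hat A=\{\hat h\le0\}$ is either the whole space or the epigraph of a Lipschitz function. Its interior there is $\{\hat h<0\}$, and $d_{\hat A}\le C\hat h^+$.

We claim that $0$ is not in the closure of $\Sigma\cap\{\hat h<0\}$. Otherwise, curve selection gives an arc $\bar x$ staying near $0$, with $\bar x(0)=0$ and $|\dot{\bar x}|\le1/2$, that lies in this set for $t>0$. Let
$$L(x,v)=\max\{-1,\ d_{\mathbb R^n\setminus A}(x)-d_A(x)\}+\big((|v|-1)^+\big)^2.$$
This Lagrangian is nonnegative on $A$ and vanishes along $\bar x$, so $\bar x$ is a global minimizer. By Step 2, its first term is $C^1$ with unit gradient near $\bar x(t)$ for $t>0$. Thus (4) gives $q=0$ and $|\dot p|=1$ a.e., and so $|\gamma|\,d\mu=dt$ on $(0,1)$. Only indices in $D$ are active at $\bar x(t)$ for $t>0$, so $|\gamma(t)|\le Ct$. Therefore
$$\mu((0,1))\ge\int_0^1\frac{dt}{Ct}=\infty,$$
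a contradiction. This proves the claim.

By density of $\Sigma$, there is a neighborhood $U$ of $0$ such that $U\cap\{\hat h<0\}$ is connected and does not meet $\partial A$. It meets $A$, because $A\subset\hat A$ and $A$ is the closure of its interior. It is therefore contained in $A$, and so $A=\hat A$ near $0$.

For $i\in D$ and $x\notin A$ tending to $0$, we now have
$$h_i(x)\le o(d_A(x)),\qquad\hat h(x)\ge d_A(x)/C.$$
Thus $h=\hat h$ on $\{h>0\}$ near $0$, and (15) gives $0\notin\partial^>h(0)$. $\square$
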